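# Conditional Value-at-Risk and the Efficiency of Pickands Estimators with Fixed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient Pickands-type estimators of the extreme value index $\gamma$ select their weights from an initial estimate of $\gamma$. We ask how efficient they can be when the weights are fixed in advance, and whether conditional value-at-risk (CVaR) helps. For log-spacings of order statistics, the best worst-case efficiency over all real $\gamma$ is exactly $9/17$. Neither these spacings nor CVaR spacings can approach full efficiency uniformly on an interval around zero, but the two kinds together can. On every compact interval in $\gamma<1/2$, one fixed linear combination of them comes arbitrarily close to the optimal asymptotic variance. No finite family of trimmed versions of CVaR can take the place of CVaR in this result. If all trimming fractions are allowed, full efficiency can be approached on every compact interval.

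**Keywords:** Pickands estimator; extreme value index; conditional value-at-risk; asymptotic efficiency; minimax weights; Mellin transform

## 1 Introduction

Let $X_1^{(n)}\ge\dots\ge X_n^{(n)}$ be the order statistics of $n$ independent observations with distribution function (d.f.) $F$. We assume that the linearly normalized maxima converge in law to
$$G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0.$$
Excesses over a high threshold then approximately follow a generalized Pareto distribution (GPD) with shape $\gamma$. The task is to estimate the *extreme value index* $\gamma$ from the $m+1$ largest observations. Formulas at $\gamma=0$ are always read as limits.

For location and scale invariant estimators, the benchmark asymptotic variance is $\sigma^2(\gamma)/m$, where
$$\sigma(\gamma)=\max(1+\gamma,\,-\gamma); \tag{1.1}$$
see Drees (1998). It is attained by maximum likelihood for $\gamma>-1/2$ (Smith, 1987; Drees et al., 2004) and by the estimator of Falk (1995) for $\gamma<-1/2$.

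The estimator of Pickands (1975) is a fixed linear combination of two log-spacings. It is consistent for every real $\gamma$, but its variance is far above the benchmark. Drees (1995), Yun (2002) and Segers (2005) reduced the variance with more general combinations, and those of Segers come arbitrarily close to the benchmark. Following Chen (2021), Li and Polak (2024a,b) replaced the order statistics, or empirical values-at-risk (VaR), by the CVaR order statistics
$$Y_k^{(n)}=\frac1k\sum_{i=1}^kX_i^{(n)},$$
and studied the resulting estimators for $\gamma<1/2$.

In these constructions the preferred weights depend on $\gamma$, so an initial estimate has to be inserted. The final estimator is then no longer linear in the log-spacings. Less is known about weights that do not depend on the data. McRobie (2013) described the combinations that are unbiased under the GPD and compared their efficiencies numerically. Oorschot et al. (2023) studied deterministic weights that come from a U-statistic and extend over essentially the whole sample. We know of no result that determines the efficiency which one set of weights can guarantee over a range of $\gamma$.

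This question shows what CVaR contributes. At a single value of $\gamma$ it cannot improve the optimal variance, because VaR spacings already approach (1.1). Over a range of values it can. A symmetry between $\gamma$ and $-\gamma$ limits the worst-case efficiency of VaR spacings on the real line to exactly $9/17$, and it causes a loss on every interval around zero. CVaR spacings have a similar defect. For $\gamma<1/2$, however, the two kinds together can approach the benchmark uniformly on compact intervals.

Section 2 defines the estimators, and Section 3 gives their limit distribution. Section 4 states the main results, and Section 5 concludes. The proofs are in the appendices.

## 2 Combining the Pickands Estimators

Put $X(x)=X^{(n)}_{\lfloor x\rfloor+1}$ for $0\le x<n$. For a trimming fraction $0\le\theta<1$, let
$$Y_\theta(x)=\frac1{1-\theta}\int_\theta^1X(ux)\,du,$$
and let $Y_1(x)=X(x)$. Thus $\theta=1$ gives VaR, while $\theta=0$ gives CVaR, with $Y_0(k)=Y_k^{(n)}$. The intermediate values give trimmed CVaR, also called range value-at-risk (Cont et al., 2010). Trimmed excess functions were used to estimate $\gamma$ by Beirlant et al. (1996).

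**Definition 2.1.** Let $\Theta\subset[0,1]$. A *design over* $\Theta$ is a finite list of triples $(\theta_i,c_i,\lambda_i)$, where $\theta_i\in\Theta$, $0<c_i<1$, and $\lambda_i$ is a finitely supported signed measure on $(0,1]$. We require
$$\lambda_i(0,1]=0\ \text{ for each }i,\qquad \sum_i\kappa_i=1,\qquad\text{where }\kappa_i=\int\log(1/t)\,\lambda_i(dt). \tag{2.1}$$
The corresponding *fixed-weight estimator* is
$$\widehat\gamma_{n,m}=\sum_i\int\log\{Y_{\theta_i}(c_itm)-Y_{\theta_i}(tm)\}\,\lambda_i(dt). \tag{2.2}$$

The estimator is location and scale invariant. It is set to zero if one of its spacings vanishes, an event whose probability tends to zero under the condition below. Up to rounding of indices, a single triple gives an estimator of Segers (2005) when $\theta=1$, and an estimator of Li and Polak (2024b) when $\theta=0$. Whenever $\theta=0$ is used, we assume $\gamma<1/2$.

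## 3 Large Sample Properties

### 3.1 Second-Order Regular Variation

Write $U(t)=F^{-1}(1-1/t)$ and
$$h_\gamma(y)=\frac{y^{-\gamma}-1}{\gamma},\qquad H_{\gamma,\rho}(y)=\int_y^1z^{-1-\gamma}h_\rho(z)\,dz.$$

**Condition 3.1.** There are $\rho\le0$, a positive function $a$, and a function $A$ of constant sign tending to zero, such that
$$\lim_{t\to\infty}\frac{\{U(t/y)-U(t)\}/a(t)-h_\gamma(y)}{A(t)}=H_{\gamma,\rho}(y),\qquad y>0.$$
Moreover $m\to\infty$, $m/n\to0$ and $\sqrt m\,A(n/m)\to r\in\mathbb R$.

We use the following form of the tail quantile approximation (Drees, 1998; de Haan and Ferreira, 2006, Section 2.4). Under Condition 3.1 there are constants $a_n>0$, $b_n$ and, on a suitable probability space, Wiener processes $W_n$ such that, for each $\epsilon>0$,
$$\sup_{0<t\le1}t^{\max(\gamma,0)+1/2+\epsilon}\left|\sqrt m\Big\{\frac{X(tm)-b_n}{a_n}-h_\gamma(t)\Big\}-\frac{W_n(t)}{t^{\gamma+1}}-rH_{\gamma,\rho}(t)\right|\xrightarrow{p}0. \tag{3.1}$$

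### 3.2 Asymptotic Normality

Let $\mathcal H$ be the real space $L^2(0,1)$. The Mellin transform of $K\in\mathcal H$ is
$$\widetilde K(s)=\int_0^1x^sK(x)\,dx,\qquad\operatorname{Re}s>-1/2.$$
By the Paley–Wiener theorem, these transforms are exactly the functions in the Hardy space $H^2$ of this half-plane that are real on the real axis. Their boundary values satisfy
$$\|K\|^2=\frac1{2\pi}\int_{-\infty}^\infty|\widetilde K(-\tfrac12+i\omega)|^2\,d\omega.$$
We also write $\|\widetilde K\|$ for $\|K\|$.

Spacing and averaging are described by the functions
$$S_\ell(\gamma,s)=\frac{\int_0^\ell e^{(\gamma-s)y}\,dy}{\int_0^\ell e^{\gamma y}\,dy},\qquad R_\theta(\gamma,s)=\frac{\int_\theta^1u^{s-\gamma}\,du}{\int_\theta^1u^{-\gamma}\,du},$$
with $R_1=1$. In particular,
$$R_0(\gamma,s)=\frac{1-\gamma}{1-\gamma+s},\qquad R_\theta(\gamma,s)=S_{\log(1/\theta)}(\gamma-1,s)\quad(0<\theta<1). \tag{3.2}$$
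For a design, put $\ell_i=\log(1/c_i)$, $J_i(x)=\lambda_i(0,x]/x$, and
$$B_\gamma(s)=\sum_iS_{\ell_i}(\gamma,s)\,R_{\theta_i}(\gamma,s)\,\widetilde J_i(s). \tag{3.3}$$
Since $\widetilde J_i(0)=\kappa_i$, we have $B_\gamma(0)=1$.

**Theorem 3.1.** *There is a kernel $K_\gamma\in\mathcal H$ with $\widetilde K_\gamma(s)=(\gamma-s)B_\gamma(s)$. Under Condition 3.1,*
$$\sqrt m\,(\widehat\gamma_{n,m}-\gamma)\Rightarrow\mathcal N\big(rB_\gamma(-\rho),\,v(\gamma)\big),\qquad v(\gamma)=\|K_\gamma\|^2.$$

This is a routine extension of the limit theorems of Segers (2005) and Li and Polak (2024b). We have written it in a kernel form like that of Csörgő et al. (1985), because this allows different values of $\gamma$ to be compared.

### 3.3 The Pointwise Variance Bound

For $\gamma>-1/2$, let $e_\gamma(x)=\{1-(1+\gamma)x^\gamma\}/\gamma$. Integration gives
$$\langle e_\gamma,1\rangle=0,\qquad\langle e_\gamma,e_{\gamma'}\rangle=\frac1{1+\gamma+\gamma'}. \tag{3.4}$$
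Call $K\in\mathcal H$ *feasible at* $\gamma$ if $\widetilde K(s)=(\gamma-s)B(s)$, where $B$ is analytic on $\operatorname{Re}s>-1/2$ and $B(0)=1$. Equivalently, $\langle K,1\rangle=\gamma$ and, when $\gamma>-1/2$, also $\langle K,e_\gamma\rangle=1$. The kernel of every design is feasible.

Define $K_\gamma^*=\gamma+(1+2\gamma)e_\gamma$ for $\gamma>-1/2$, and $K_\gamma^*=\gamma$ otherwise. This kernel is feasible, and its function $B$ is
$$B_\gamma^*(s)=\frac{\sigma(\gamma)}{(1+s)\{\sigma(\gamma)+s\}}. \tag{3.5}$$
For $\gamma>-1/2$, the number $rB_\gamma^*(-\rho)$ is the asymptotic bias of maximum likelihood. The known bound (1.1) takes the following form.

**Proposition 3.1.** *If $K$ is feasible at $\gamma$, then*
$$\|K\|^2=\sigma^2(\gamma)+\|K-K_\gamma^*\|^2,\qquad\sup_{s\ge0}|B(s)-B_\gamma^*(s)|\le4\|K-K_\gamma^*\|.$$

## 4 Measure Selection without an Initial Estimate

For a nondegenerate interval $I$, define the smallest worst-case variance ratio
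$$\mathcal L(\Theta,I)=\inf_{\text{designs over }\Theta}\ \sup_{\gamma\in I}\frac{v(\gamma)}{\sigma^2(\gamma)}\ \ge1.$$
Its reciprocal is the best efficiency that fixed weights can guarantee on $I$. If $0\in\Theta$, we take $I$ compact and contained in $(-\infty,1/2)$.

The infimum does not change if we admit all measures with $\int t^{-1/2}|\lambda_i|(dt)<\infty$; see Appendix B. The lower bounds below therefore cover the measures in the normality theorems of Segers and of Li and Polak.

### 4.1 VaR-Based Estimators

**Theorem 4.1.** *For log-spacings of order statistics,*
$$\mathcal L(\{1\},\mathbb R)=\lim_{b\to\infty}\mathcal L(\{1\},[-b,b])=\frac{17}9.$$

The source of the loss is the identity
$$(\gamma-s)S_\ell(\gamma,s)=\gamma\,\frac{1+e^{-\ell s}}2-(1-e^{-\ell s})\,\frac\gamma2\coth\frac{\gamma\ell}2. \tag{4.1}$$
Its odd part in $\gamma$ is linear. Consequently, every design over $\{1\}$ has a function $M\in\mathcal H$ such that
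$$K_\gamma-K_{-\gamma}=2\gamma M\quad\text{for all }\gamma,\qquad\langle M,1\rangle=1. \tag{4.2}$$
Efficiency at large $|\gamma|$ requires $M$ to be close to the constant $1$, whereas efficiency at $\gamma=-1/2$ requires it to be far from $1$. The compromise $M(x)=11/3-4\sqrt x$ is optimal.

The loss persists when the weights vary arbitrarily with $m$ and all pairs of upper order statistics are allowed.

**Theorem 4.2.** *For each $m$, let $w_{ij}^{(m)}$, $1\le i<j\le m+1$, be real numbers with sum zero, and put*
$$T=\sum_{i<j}w_{ij}^{(m)}\log\big(X_i^{(n)}-X_j^{(n)}\big).$$
*If $E_\gamma$ refers to a GPD sample with shape $\gamma$ and any size $n>m$, then*
$$\liminf_{m\to\infty}\ \sup_{\gamma\in\mathbb R}\frac{m\,E_\gamma(T-\gamma)^2}{\sigma^2(\gamma)}\ge\frac{17}9.$$

### 4.2 Adding CVaR

**Theorem 4.3.** *Let $I\subset(-\infty,1/2)$ be a compact interval.*

*(a) VaR and CVaR spacings together give $\mathcal L(\{0,1\},I)=1$.*

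*(b) Suppose that $0$ is an interior point of $I$. Then $\mathcal L(\{0\},I)>1$, and $\mathcal L(\Theta,I)>1$ for every finite $\Theta\subset(0,1]$. Moreover, along every sequence of designs over $\{0,1\}$ whose worst-case ratio tends to $1$, we have $\sum_{i:\theta_i=0}\kappa_i\to1$.*

*(c) If $0$ is not an interior point of $I$, then $\mathcal L(\{0\},I)=\mathcal L(\{1\},I)=1$.*

Thus either kind of spacing suffices when the sign of $\gamma$ is known. When it is unknown, the two kinds have different roles in a nearly efficient design. The CVaR terms estimate $\gamma$, and the VaR terms act as a control variate. Part (a) and Proposition 3.1 also control the bias.

**Corollary 4.1.** *For every compact interval $I\subset(-\infty,1/2)$ and every $\eta>0$, there is a single design over $\{0,1\}$ such that*
$$v(\gamma)\le(1+\eta)\sigma^2(\gamma),\qquad|B_\gamma(-\rho)-B_\gamma^*(-\rho)|\le\eta\qquad\text{for all }\gamma\in I,\ \rho\le0.$$

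To see why untrimmed CVaR is special, put $\beta(\gamma)=-B_\gamma'(0)$ and $d_\theta(\gamma)=-\partial_sR_\theta(\gamma,0)$. The number $-\partial_sS_\ell(\gamma,0)$ is the mean of the density proportional to $e^{\gamma y}$ on $[0,\ell]$. Its values at $\gamma$ and $-\gamma$ add up to $\ell$. Hence (3.3) gives
$$\beta(\gamma)+\beta(-\gamma)=\text{const}+\sum_i\kappa_i\{d_{\theta_i}(\gamma)+d_{\theta_i}(-\gamma)\}. \tag{4.3}$$
For the efficient kernel, (3.5) gives $\beta^*(\gamma)=1+1/\sigma(\gamma)$. Since $d_0(\gamma)=1/(1-\gamma)$,
$$\beta^*(\gamma)+\beta^*(-\gamma)=2+\frac2{1-\gamma^2}=2+d_0(\gamma)+d_0(-\gamma),\qquad|\gamma|<\tfrac12. \tag{4.4}$$
VaR spacings contribute only a constant to (4.3), and CVaR supplies exactly the missing term.

For $\gamma\ge1/2$ the untrimmed average falls outside Theorem 3.1. Trimmed averages can be used there, if the number of trimming fractions may grow with the required accuracy.

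**Theorem 4.4.** *For every compact interval $I\subset\mathbb R$, we have $\mathcal L((0,1],I)=1$.*

## 5 Conclusion

Fixed combinations of log-spacings of order statistics have a best worst-case efficiency of exactly $9/17$. Averaging the order statistics before taking logarithms raises it to $1$ on every compact range of $\gamma$. Below $\gamma=1/2$ it suffices to use the CVaR spacings of Li and Polak together with the VaR spacings of Segers, although neither kind suffices alone on an interval around zero.

These results are asymptotic. The nearly optimal weights come from an approximation argument and may be large and oscillating, so we make no claim about their performance in small samples. We also do not determine the sizes of the losses in Theorem 4.3(b).

## Appendix A. Proofs of Theorem 3.1 and Proposition 3.1

**Proof of Theorem 3.1.** By invariance, replace $X$ by $(X-b_n)/a_n$. Fix a triple $(\theta,c,\lambda)$, with the associated $\ell$ and $J$, and put $w_n(t)=W_n(t)/t$. Let $\xi$ and $\zeta$ be independent auxiliary variables, with densities proportional to $u^{-\gamma}$ on $[\theta,1]$ and to $u^{-\gamma-1}$ on $[c,1]$, respectively. Take $\xi=1$ if $\theta=1$. Writing $\mathsf E$ for expectation over these variables only, we have $\mathsf E\xi^s=R_\theta(\gamma,s)$ and $\mathsf E\zeta^s=S_\ell(\gamma,s)$.

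We integrate (3.1). For $\theta=0$ this is allowed because $\gamma<1/2$ makes the reciprocal of the weight integrable for small $\epsilon$. Expanding the logarithm gives, for each fixed $t$,
$$\begin{aligned}&\sqrt m\,\big[\log\{Y_\theta(ctm)-Y_\theta(tm)\}-C-\gamma\log(1/t)\big]\\&\qquad=\frac{\mathsf E\{c^{-\gamma}w_n(ct\xi)-w_n(t\xi)\}}{h_\gamma(c)}+r\,\mathsf Eh_\rho(t\xi\zeta)+o_p(1),\end{aligned}$$
where the constant $C$ does not depend on $t$. Integrate against $\lambda$ and sum over the design. By (2.1), the left side becomes $\sqrt m(\widehat\gamma_{n,m}-\gamma)$. Since
$$\int h_\rho(tz)\,\lambda(dt)=z^{-\rho}\int h_\rho(t)\,\lambda(dt)=z^{-\rho}\widetilde J(-\rho),$$
the deterministic term becomes $rB_\gamma(-\rho)$.

A comparison of covariances shows that the process $w_n(t)-w_n(1)$ has the law of $\int_t^1x^{-1}dW(x)$, with $W$ a Wiener process. In this representation,
$$\int w_n(zt)\,\lambda(dt)=\int_0^1D_zJ\,dW,\qquad D_zJ(x)=z^{-1}J(x/z)\,1\{x\le z\}.$$
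The function $D_zJ$ has norm $z^{-1/2}\|J\|$ and transform $z^s\widetilde J(s)$. As $\mathsf E\xi^{-1/2}<\infty$, the Gaussian term of our triple is the Wiener integral of an element of $\mathcal H$ with transform
$$\frac{c^{s-\gamma}-1}{h_\gamma(c)}R_\theta(\gamma,s)\widetilde J(s)=(\gamma-s)S_\ell(\gamma,s)R_\theta(\gamma,s)\widetilde J(s).$$
Summing over the design proves the theorem. ∎

**Proof of Proposition 3.1.** The difference $K-K_\gamma^*$ is orthogonal to $1$ and, if $\gamma>-1/2$, to $e_\gamma$. It is therefore orthogonal to $K_\gamma^*$, whose squared norm is $\sigma^2(\gamma)$ by (3.4).

Let $s\ge0$. For $\gamma\le-1/4$, write $B(s)=\langle K,x^s/(\gamma-s)\rangle$; the second factor has norm at most $4$. For $\gamma>-1/4$, write $B(s)=\langle K,(x^s-x^\gamma)/(\gamma-s)\rangle$; the second factor has squared norm
$$\frac2{(1+2s)(1+2\gamma)(1+s+\gamma)}\le\frac{16}3.$$
The Cauchy–Schwarz inequality, applied to $K-K_\gamma^*$, finishes the proof. ∎

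## Appendix B. Approximation of Kernels

Fix $\Theta$ and $I$. For a family $K=(K_\gamma)_{\gamma\in I}$ in $\mathcal H$, put $\|K\|_I=\sup_{\gamma\in I}\|K_\gamma\|/\sigma(\gamma)$. We note that
$$\sigma(\gamma)\le1+|\gamma|\le3\sigma(\gamma).$$
If the requirement $\sum_i\kappa_i=1$ is dropped, the kernel families of designs form a linear space. Let $\mathcal S$ be its closure under $\|\cdot\|_I$. Then
$$K\in\mathcal S\ \text{ and }\ \langle K_\gamma,1\rangle=\gamma\text{ on }I\quad\Longrightarrow\quad\mathcal L(\Theta,I)\le\|K\|_I^2. \tag{B.1}$$
Indeed, the approximating kernels have integral $\gamma\sum_i\kappa_i$. Taking any $\gamma\ne0$ shows that $\sum_i\kappa_i\to1$, so they can be renormalized.

By (4.1) and (3.2), for fixed $\ell$ and $\theta$ the function $|(\gamma-s)S_\ell R_\theta|/\sigma(\gamma)$ is bounded for $\gamma\in I$ and $\operatorname{Re}s=-1/2$. Also, the functions $\lambda(0,x]/x$, with $\lambda$ finitely supported and of mass zero, are dense in $\mathcal H$. Identifying kernels with their transforms, we obtain
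$$(\gamma-s)S_\ell(\gamma,s)R_\theta(\gamma,s)\widetilde J(s)\in\mathcal S\qquad(\ell>0,\ \theta\in\Theta,\ J\in\mathcal H). \tag{B.2}$$
Minkowski's inequality gives $\|\lambda(0,x]/x\|\le\int t^{-1/2}|\lambda|(dt)$. Together with (B.1) and (B.2), this justifies the remark on general measures in Section 4.

Call a function $f(\gamma,s)$, defined for $\gamma\in I$ and $\operatorname{Re}s=-1/2$, *attainable* if
$$(\gamma-s)f(\gamma,s)\widetilde J(s)\in\mathcal S\qquad\text{for every }J\in C_c^\infty(0,1).$$
Call a real vector space of functions $f(x,s)$, $\operatorname{Re}s=-1/2$, a *closed module* if it has two properties:

- It is stable under multiplication by $s$ and by $e^{-ys}$, $y\ge0$.
- It contains $f$ whenever it contains functions $f_j$ with $\sup_{x,s}|s|^{-q}|f_j-f|\to0$ for some $q$.

The attainable functions form a closed module. Indeed, multiplication by $s$ and by $e^{-ys}$ corresponds to $J\mapsto-(xJ)'$ and $J\mapsto D_{e^{-y}}J$, and both maps preserve $C_c^\infty(0,1)$. Closedness follows from the rapid decay of $\widetilde J$ on the line and from $|\gamma-s|\le2|s|(1+|\gamma|)$.

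**Lemma B.1.** *Let $\mathcal A$ be a closed module of functions of $x\in\mathbb R$ and $s$ that contains $S_\ell(x,s)$ for every $\ell>0$. Then $\mathcal A$ contains $1$, and it contains $s(s+x)\phi(x)$ for every even $\phi\in C_c(\mathbb R)$.*

**Proof.** We have $|S_\ell-1|\le\ell e^{\ell/2}|s|$, so $1\in\mathcal A$. Fix $\ell$, and put
$$P_\ell(s)=\frac{1-e^{-\ell s}}{\ell s},\qquad\alpha_k=\frac{2\pi k}\ell,\qquad\tau_k=\frac{\alpha_k^2}{(s^2+\alpha_k^2)(x^2+\alpha_k^2)}.$$
Let
$$\chi(z)=\frac{\ell z}2\coth\frac{\ell z}2=1+2\sum_{k\ge1}\frac{z^2}{z^2+\alpha_k^2}.$$
Identity (4.1) reads $(x-s)S_\ell=P_\ell(s)\{x\chi(s)-s\chi(x)\}$. Therefore
$$S_\ell(x,s)=\frac{1+e^{-\ell s}}2-2P_\ell(s)\,s(s+x)\sum_{k\ge1}\tau_k.$$
Apply this with $\ell/d$ in place of $\ell$, where $d$ is a positive integer. Since $P_\ell=P_{\ell/d}\cdot d^{-1}\sum_{i=0}^{d-1}(e^{-\ell s/d})^i$, it follows that
$$P_\ell(s)\,s(s+x)\sum_{k\ge1}\tau_{dk}\in\mathcal A\qquad(d\ge1).$$

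We isolate a single term by a sieve. Fix $j\ge1$. Inclusion–exclusion over the primes up to $N$ gives
$$P_\ell(s)\,s(s+x)\sum_{\gcd(k,N!)=1}\tau_{jk}\in\mathcal A. \tag{B.3}$$
On the line $\operatorname{Re}s=-1/2$ we have $|s^2+\alpha^2|\ge1/4$ for real $\alpha$, and hence $|\alpha^2/(s^2+\alpha^2)|\le8|s|^2$. The terms with $k>1$ in (B.3) thus contribute at most $16e^{\ell/2}|s|^4u_N(|x|)$, where
$$u_N(x)=\sum_{k>1,\ \gcd(k,N!)=1}\frac{1+x}{x^2+k^2\alpha_j^2}.$$
Comparing the sum over each residue class modulo $N!$ with an integral shows that $u_N$ is continuous on $[0,\infty]$, with
$$u_N(\infty)=\frac\pi{2\alpha_j}\prod_{p\le N,\ p\text{ prime}}\Big(1-\frac1p\Big).$$
The product tends to zero. So $u_N$ decreases to zero at every point of $[0,\infty]$, and by Dini's theorem the convergence is uniform. Let $N\to\infty$ in (B.3) and multiply by $(s^2+\alpha_j^2)/\alpha_j^2$. This gives
$$\frac{P_\ell(s)\,s(s+x)}{x^2+\alpha_j^2}\in\mathcal A\qquad(j\ge1). \tag{B.4}$$

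Next, the functions $(1+x)/(x^2+\alpha_j^2)$ span a dense subspace of $C_0[0,\infty)$. To see this, let a finite signed measure $\nu$ annihilate them. The function
$$z\mapsto\int\frac{1+x}{x^2+z^2}\,\nu(dx)$$
is analytic for $\operatorname{Re}z>0$. It is bounded for $\operatorname{Re}z\ge1$, where $|x^2+z^2|\ge\sqrt{1+x^2}$. Its zeros include the $\alpha_j$, which violate the Blaschke condition because $\sum_j1/\alpha_j=\infty$. Hence it vanishes identically. Differentiating in $z^2$ at $z=1$ gives $\int(1+x)(1+x^2)^{-k}\nu(dx)=0$ for all $k\ge1$. The Weierstrass theorem, in the variable $(1+x^2)^{-1}$, then gives $\nu=0$.

Approximating $(1+x)\phi(x)$ in this way, we deduce from (B.4) that $P_\ell(s)s(s+x)\phi(x)\in\mathcal A$. Finally, $P_\ell=S_\ell(0,\cdot)$ satisfies the first estimate of this proof, so we may let $\ell\to0$. ∎

For $\theta\in\Theta$, the functions $f$ for which $fR_\theta$ is attainable form a closed module. By (B.2) and Lemma B.1,
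$$R_\theta\ \text{ and }\ R_\theta\,s(s+\gamma)\phi(\gamma)\ \text{ are attainable for every even }\phi\in C_c(\mathbb R). \tag{B.5}$$
When $I$ is compact, any even continuous $\phi$ is allowed.

**Lemma B.2.** *Let $p$ be a nonzero real polynomial whose zeros are real, and let $K\in\mathcal H$. Suppose that $\widetilde K$ vanishes, with at least the same multiplicity, at each zero of $p$ in $(-1/2,\infty)$. Then*
$$\inf_{J\in C_c^\infty(0,1)}\|\widetilde K-p\widetilde J\|=0.$$

**Proof.** Let $g\in\mathcal H$ be orthogonal to all functions with transform $p\widetilde J$. Then $p(x\,d/dx)g=0$ in the sense of distributions. So $g$ is a linear combination of functions $x^z(\log x)^k$, where $z$ is a zero of $p$ of multiplicity greater than $k$. Square integrability excludes $z\le-1/2$. For the remaining terms, $\langle K,x^z(\log x)^k\rangle=\widetilde K^{(k)}(z)=0$. Hence $K\perp g$. ∎

## Appendix C. Proof of Theorem 4.1

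**The lower bound.** Take a design over $\{1\}$ and put $f_\gamma=K_\gamma-\gamma$. Then $\|f_\gamma\|^2=v(\gamma)-\gamma^2$, and Proposition 3.1 gives $\|f_{1/2}\|\ge\sqrt2$. By (4.2),
$$f_{1/2}-f_{-1/2}=M-1=\frac{f_b-f_{-b}}{2b}\qquad(b>0).$$
Suppose that $v\le C\sigma^2$ on $[-b,b]$, where $b\ge1/2$. The triangle inequality yields
$$\sqrt2\le\frac{\sqrt{C-1}}2+\frac{\sqrt{C(1+b)^2-b^2}+b\sqrt{C-1}}{2b}.$$
If $C$ exceeds the limit of the nondecreasing function $b\mapsto\mathcal L(\{1\},[-b,b])$, this inequality holds for every $b\ge1/2$. Letting $b\to\infty$ gives $\sqrt2\le\frac32\sqrt{C-1}$, that is, $C\ge17/9$.

For the upper bound, we first treat each pair $\pm\gamma$ separately.

**Proposition C.1.** *Let $M=1+\frac43e_{1/2}$, so that $\|M\|^2=17/9$. For every $\gamma>0$ there are kernels $K_\pm$, feasible at $\pm\gamma$, such that*
$$K_+-K_-=2\gamma M,\qquad\|K_\pm\|^2\le\tfrac{17}9\sigma^2(\pm\gamma).$$

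**Proof.** Write $g=2\gamma$ and seek $K_\pm=K^*_{\pm\gamma}+E_\pm$. Feasibility requires $E_\pm\perp1$, and $E_\pm\perp e_{\pm\gamma}$ whenever $\pm\gamma>-1/2$. We also need
$$E_+-E_-=D:=\tfrac43g\,e_{1/2}-(1+g)e_\gamma+(1-g)e_{-\gamma},$$
where the last term is omitted if $g\ge1$. All functions used below are orthogonal to $1$. By Proposition 3.1, it suffices to arrange that $\|E_\pm\|^2\le\frac29\max(1,g^2)$. By (3.4), the squared distance from $\frac43ge_{1/2}$ to the line spanned by $e_\gamma$ is
$$\delta^2=\frac{8g^2(g-1)^2}{9(g+3)^2}.$$

*Case $g\ge1$.* Split $D=D'+D''$ into parts parallel and orthogonal to $e_\gamma$. Then
$$\|D'\|^2=\frac{(g+1)(5g-9)^2}{9(g+3)^2},\qquad\|D''\|^2=\delta^2.$$
Set $E_+=\vartheta D''$ and $E_-=-D'-(1-\vartheta)D''$.

For $1\le g\le9$, take $\vartheta=1/2$. Then $\|E_+\|^2=\delta^2/4\le2g^2/9$. The bound on $E_-$ reduces to $(5g-9)^2\le16g^2$, which holds in this range.

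For $g>9$, take $\vartheta=(g+3)/\{2(g-1)\}$. Then $\|E_+\|^2=2g^2/9$, and the bound on $E_-$ reduces to
$$(g+1)(5g-9)^2\le32g^2(g-1).$$
This follows from $g+1\le\frac54(g-1)$ and $(5g-9)^2\le25g^2$.

*Case $g<1$.* Split $D=D'+D''$ into parts in and orthogonal to the plane spanned by $e_\gamma$ and $e_{-\gamma}$. Then $\|D''\|^2\le\delta^2\le1/9$. Within the plane, write $D'=A_+-A_-$ with $A_\pm\perp e_{\pm\gamma}$. By (3.4),
$$\langle D,e_{\pm\gamma}\rangle=-\frac{g(1\pm3g)}{3(3\pm g)},$$
and the part of $e_{\pm\gamma}$ orthogonal to $e_{\mp\gamma}$ has squared norm $g^2/(1\pm g)$. Hence
$$\|A_\mp\|^2=\frac{(1\pm g)(1\pm3g)^2}{9(3\pm g)^2}\le\frac{1\pm g}9.$$
Thus $E_+=A_++D''$ and $E_-=A_-$ have squared norms at most $2/9$. ∎

**The upper bound.** With $K_\pm$ as in Proposition C.1, put $Q_\gamma=(K_++K_-)/2$, so that $K_\pm=Q_\gamma\pm\gamma M$. By feasibility, $\widetilde Q_\gamma(s)+s\widetilde M(s)$ vanishes on
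$$Z_\gamma=\{0,\gamma,-\gamma\}\cap(-1/2,\infty).$$

We first replace $M$ by a smooth function. Given $\eta>0$, choose $J\in C_c^\infty(0,1)$ with $\widetilde J(0)=1$ and $\|J-M\|\le\eta$. With $b=1+\gamma$, let
$$q_\gamma(s)=s-\frac{s(s^2-\gamma^2)}{(s+b)^2}=\frac{s(2bs+b^2+\gamma^2)}{(s+b)^2}.$$
For $\operatorname{Re}s\ge-1/2$ we have $|s+b|\ge\max(|s|,b/2)$, so $q_\gamma$ is analytic there and $|q_\gamma|\le6b$. We may therefore define $Q_\gamma'\in\mathcal H$ as the function with transform $\widetilde Q_\gamma-q_\gamma(\widetilde J-\widetilde M)$. Then $\widetilde{Q_\gamma'}+s\widetilde J$ vanishes on $Z_\gamma$, and
$$\|Q_\gamma'\pm\gamma J\|\le\|K_\pm\|+7b\eta\le\big(\sqrt{17}/3+21\eta\big)\sigma(\pm\gamma).$$

Let $Q_0'$ be a weak limit point of $Q_\gamma'$ as $\gamma\downarrow0$. It satisfies the same bound with $\gamma=0$. Weak convergence implies locally uniform convergence of the transforms. By Hurwitz's theorem, $\widetilde{Q_0'}+s\widetilde J$ therefore vanishes to order at least three at zero.

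Put $C=\sqrt{17}/3+22\eta$. For each $\gamma\ge0$, apply Lemma B.2 to $\widetilde{Q_\gamma'}+s\widetilde J$, with $p(s)=s(\gamma^2-s^2)$. We obtain $J_\gamma\in C_c^\infty(0,1)$ such that
$$\big\|(x-s)\{\widetilde J+s(s+x)\widetilde J_\gamma\}\big\|<C\sigma(x) \tag{C.1}$$
at $x=\pm\gamma$. By continuity, (C.1) holds whenever $|x|$ lies in some neighborhood of $\gamma$. Since $\|J\|<C$, it also holds with $0$ in place of $J_\gamma$ when $|x|$ exceeds some $x_0$.

Cover $[0,x_0]$ by finitely many of these neighborhoods, taken bounded, with centers $\gamma_1,\dots,\gamma_k$. Take a continuous partition of unity on $[0,\infty)$ subordinate to them and to $(x_0,\infty)$. Let $\phi_1,\dots,\phi_k$ be its members with compact support. By (B.5), the family
$$(x-s)\Big\{\widetilde J+\sum_{j=1}^ks(s+x)\phi_j(|x|)\widetilde J_{\gamma_j}\Big\},\qquad x\in\mathbb R,$$
belongs to $\mathcal S$. Its value at $s=0$ is $x$, and by convexity its norm is at most $C\sigma(x)$. Now (B.1) gives $\mathcal L(\{1\},\mathbb R)\le C^2$. Letting $\eta\to0$ completes the proof. ∎

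## Appendix D. Proof of Theorem 4.2

Let $V_1<\dots<V_m$ be the order statistics of $m$ independent uniform variables, and let $V_{m+1}=1$. By invariance and the threshold stability of the GPD, $T$ has the law of
$$T_\gamma=\sum_{i<j}w_{ij}^{(m)}\log\{h_\gamma(V_i)-h_\gamma(V_j)\}.$$
Each logarithm differs from $\log\log(V_j/V_i)$ by at most $|\gamma|\log(1/V_i)$. So all moments of $T_\gamma$ are finite and locally bounded in $\gamma$.

We use the elementary identity
$$h_\gamma(u)-h_\gamma(u')=(uu')^{-\gamma}\{h_{-\gamma}(u)-h_{-\gamma}(u')\};$$
compare the treatment of the two signs of the shape parameter in McRobie (2013). It gives $T_\gamma-T_{-\gamma}=2\gamma H$ for a random variable $H$ that does not depend on $\gamma$.

Put $\mu(\gamma)=ET_\gamma$ and $N=m^{-1/2}\sum_{i\le m}\{\log(1/V_i)-1\}$, which has mean $0$ and variance $1$. Since the weights sum to zero, replacing $\gamma$ by $b\gamma$, $b>0$, has the same effect as multiplying every $\log(1/V_i)$ by $b$. Differentiating the exponential density with respect to its scale shows that $\mu$ is differentiable for $\gamma\ne0$, with
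$$\sqrt m\,E(T_\gamma N)=\gamma\mu'(\gamma).$$
Since $\mu(\gamma)-\mu(-\gamma)=2\gamma EH$, it follows that
$$\mu'(\gamma)+\mu'(-\gamma)=2EH,\qquad\sqrt m\,E(HN)=EH. \tag{D.1}$$

Let $f_\gamma$ and $f$ be the residuals of $\sqrt m\,T_\gamma$ and $\sqrt m\,H$ after projection on $1$ and $N$ in $L^2(P)$. Then $f_\gamma-f_{-\gamma}=2\gamma f$, and
$$\|f_\gamma\|^2=m\operatorname{Var}T_\gamma-\gamma^2\mu'(\gamma)^2,\qquad\|f\|^2=m\operatorname{Var}H-(EH)^2.$$
For $\gamma>0$, the GPD family with unknown scale is regular, and the shape entry of its inverse information matrix is $(1+\gamma)^2$ (Smith, 1987). The statistic $T_\gamma$ is a scale invariant function of $m$ independent GPD excesses. The Cramér–Rao inequality thus gives $m\operatorname{Var}T_\gamma\ge(1+\gamma)^2\mu'(\gamma)^2$, and so
$$\sqrt{1+2\gamma}\,|\mu'(\gamma)|\le\|f_\gamma\|\le\|f_{-\gamma}\|+2\gamma\|f\|. \tag{D.2}$$

Suppose that, along a sequence $m\to\infty$, we have $mE(T_\gamma-\gamma)^2\le C\sigma^2(\gamma)$ for all $\gamma$. Then $|\mu(\gamma)-\gamma|\le\sigma(\gamma)\sqrt{C/m}$, and hence $EH=\mu(1/2)-\mu(-1/2)\to1$. Letting $b\to\infty$ in $H=(T_b-T_{-b})/(2b)$ shows that $m\operatorname{Var}H\le C$.

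By the mean value theorem there is $\gamma_m\in(1/2,\,1/2+m^{-1/4})$ with $\mu'(\gamma_m)\to1$. By (D.1), also $\mu'(-\gamma_m)\to1$. Consequently
$$\|f_{-\gamma_m}\|^2\le\frac{C-1}4+o(1),\qquad\|f\|^2\le C-1+o(1).$$
Inequality (D.2) at $\gamma_m$ now gives $\sqrt2\le\frac32\sqrt{C-1}$, so $C\ge17/9$. ∎

## Appendix E. Proofs of Theorems 4.3 and 4.4

In this appendix $I$ is compact. Define
$$F_1(\gamma,s)=1-\frac s{\sigma(\gamma)},\qquad F_0(\gamma,s)=R_0(\gamma,s)+s\psi(\gamma),\qquad\psi(\gamma)=\frac1{1-\gamma}-\frac1{\sigma(\gamma)},$$
where $F_0$ is used only for $\gamma<1/2$. Both $F_0$ and $F_1$ equal $1-s/\sigma(\gamma)+O(s^2)$ near $s=0$.

**Lemma E.1.** *Suppose that $s^2\gamma^k$ is attainable for every $k\ge0$, and that $F_0$ or $F_1$ is attainable. Then $\mathcal L(\Theta,I)=1$.*

**Proof.** By the Weierstrass theorem, $s^2\phi(\gamma)$ is attainable for every $\phi\in C(I)$. Let $f\in\{F_0,F_1\}$ be attainable, and choose $J\in C_c^\infty(0,1)$ with $\widetilde J(0)=1$ and $\widetilde J'(0)=-1$. By (3.5), the function $B_\gamma^*-f\widetilde J$ is analytic on $\operatorname{Re}s>-1/2$ and vanishes to second order at zero.

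Fix $\eta>0$. For each $\gamma\in I$, apply Lemma B.2 to $\widetilde K_\gamma^*-(\gamma-s)f\widetilde J$, with $p(s)=(\gamma-s)s^2$. This gives $J_\gamma\in C_c^\infty(0,1)$ such that
$$\big\|(x-s)\{f(x,s)\widetilde J+s^2\widetilde J_\gamma\}\big\|<(1+\eta)\sigma(x)$$
at $x=\gamma$, and therefore on a neighborhood of $\gamma$ in $I$. Take a finite subcover, with centers $\gamma_j$, and a subordinate partition of unity $(\phi_j)$. The family
$$(x-s)\Big\{f(x,s)\widetilde J+\sum_js^2\phi_j(x)\widetilde J_{\gamma_j}\Big\}$$
belongs to $\mathcal S$, equals $x$ at $s=0$, and has norm at most $(1+\eta)\sigma(x)$. Apply (B.1) and let $\eta\to0$. ∎

We shall use the identity
$$s^j\gamma^{k+1}=s^j(s+\gamma)\gamma^k-s\cdot s^j\gamma^k. \tag{E.1}$$
By induction, a closed module that contains $1$ and all the functions $s^j(s+\gamma)\gamma^k$, $k\ge0$, also contains all the functions $s^j\gamma^k$.

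**Proof of Theorem 4.3(a).** Let $\phi$ be even and continuous. By (B.5) with $\theta=0$ and the module property, the function
$$R_0\,s(s+\gamma)\{(1+s)^2-\gamma^2\}\phi(\gamma)=s(s+\gamma)(1+s-\gamma^2-\gamma s)\phi(\gamma)$$
is attainable. By (B.5) with $\theta=1$, so is $s(s+\gamma)(1+s-\gamma^2)\phi(\gamma)$. Subtracting shows that $s^2(s+\gamma)\gamma\phi(\gamma)$ is attainable. Together with (B.5), this gives $s^2(s+\gamma)\gamma^k$ for all $k$. By (E.1), it also gives $s^2\gamma^k$ for all $k$, and hence $s^2$ times any continuous function of $\gamma$.

It follows that $s\gamma\phi(\gamma)=s(s+\gamma)\phi(\gamma)-s^2\phi(\gamma)$ is attainable for every even continuous $\phi$. For $|\gamma|<1/2$ we have $\psi(\gamma)/\gamma=2/(1-\gamma^2)$, which is even. Thus $\psi(\gamma)/\gamma$ extends from $(-\infty,1/2)$ to an even continuous function on $\mathbb R$. So $F_0$ is attainable, and Lemma E.1 applies. ∎

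**Proof of Theorem 4.3(b).** Choose $b\in(0,1/2)$ with $[-b,b]\subset I$. Consider a sequence of designs whose worst-case ratio tends to $1$. By Proposition 3.1, $K_\gamma\to K_\gamma^*$ in $\mathcal H$ for each $\gamma\in I$. Since $\langle K_\gamma,\log x\rangle=-1-\gamma\beta(\gamma)$, the function (4.3) converges to (4.4) at every point of $(0,b)$.

Suppose that the designs are over a finite set $\Theta\subset(0,1]$. Then (4.3) lies in the span of $1$ and the functions $d_\theta(\gamma)+d_\theta(-\gamma)$, $\theta\in\Theta$. This space has finite dimension, so it is closed under pointwise convergence on $(0,b)$. Its members are real analytic on all of $\mathbb R$. None of them can agree with (4.4) on $(0,b)$, because the agreement would extend to $(0,1)$, where $2/(1-\gamma^2)$ is unbounded. Hence $\mathcal L(\Theta,I)>1$.

For designs over $\{0,1\}$, the function (4.3) equals a constant plus $2(1-\gamma^2)^{-1}\sum_{i:\theta_i=0}\kappa_i$. Convergence at two points of $(0,b)$ forces the sum to tend to $1$.

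Finally, suppose that the designs are over $\{0\}$. By (3.3) and (4.1), the odd part of $\gamma\mapsto\widetilde K_\gamma(2)/R_0(\gamma,2)$ is linear on $[-b,b]$. The same would then hold for the pointwise limit
$$\frac{\widetilde K_\gamma^*(2)}{R_0(\gamma,2)}=\frac{(1+\gamma)(\gamma-2)(3-\gamma)}{3(3+\gamma)(1-\gamma)}.$$
This rational function has a pole at $1$ and none at $-1$, so its odd part is not linear. Hence $\mathcal L(\{0\},I)>1$. ∎

**Proof of Theorem 4.3(c).** Every continuous function on $I$ is now the restriction of an even one. Let $\Theta=\{\theta\}$ with $\theta\in\{0,1\}$. By (B.5), (E.1) and the Weierstrass theorem, $R_\theta$ and $R_\theta s\phi(\gamma)$ are attainable for all $\phi\in C(I)$. When $\theta=0$, we also use
$$s\phi=R_0s\phi+s\cdot R_0s\,\frac{\phi}{1-\gamma}.$$
In both cases $s\phi(\gamma)$ is attainable for all $\phi\in C(I)$. So $F_\theta$ and all $s^2\gamma^k$ are attainable, and Lemma E.1 applies. ∎

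**Proof of Theorem 4.4.** Let $\Theta=(0,1]$. Let $f$ be either $1$ or $s(s+\gamma)\phi(\gamma)$, with $\phi$ even and continuous. The functions $g(x,s)$ for which $f(\gamma,s)g(\gamma-1,s)$ is attainable form a closed module. By (3.2) and (B.5), it contains every $S_\ell$. By Lemma B.1 and the compactness of $I$, it contains $1$ and every $s(s+x)x^{2k}$.

In particular, it contains $s(s+x)-s^2+s=s(x+1)$. With the second choice of $f$, this shows that $s^2(s+\gamma)\gamma\phi(\gamma)$ is attainable. As in the proof of Theorem 4.3(a), all $s^2\gamma^k$ are then attainable.

The functions $s(s+\gamma)\gamma^{2k}$ are attainable by (B.5), and the choice $f=1$ gives $s(s+\gamma-1)(\gamma-1)^{2k}$. Removing the terms containing $s^2$ shows that $s\gamma^{2k+1}$ and $s(\gamma-1)^{2k+1}$ are attainable. Since $\gamma^{2k+1}-(\gamma-1)^{2k+1}$ has degree $2k$, we obtain $s$ times every polynomial in $\gamma$. By the Weierstrass theorem $F_1$ is attainable, and Lemma E.1 completes the proof. ∎

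## References

Beirlant, J., Vynckier, P. and Teugels, J. L. (1996). Excess functions and estimation of the extreme-value index. *Bernoulli* 2, 293–318.

Chen, T. (2021). Thesis, as cited in Li and Polak (2024b).

Cont, R., Deguest, R. and Scandolo, G. (2010). Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance* 10, 593–606.

Csörgő, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. *Annals of Statistics* 13, 1050–1077.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Drees, H. (1995). Refined Pickands estimators of the extreme value index. *Annals of Statistics* 23, 2059–2080.

Drees, H. (1998). On smooth statistical tail functionals. *Scandinavian Journal of Statistics* 25, 187–210.

Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum likelihood estimation of the extreme value index. *Annals of Applied Probability* 14, 1179–1201.

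Falk, M. (1995). Some best parameter estimates for distributions with finite endpoint. *Statistics* 27, 115–125.

Li, Y. and Polak, P. (2024a). Asymptotic normality of the conditional value-at-risk based Pickands estimator. arXiv:2401.11096.

Li, Y. and Polak, P. (2024b). Smoothing the conditional value-at-risk based Pickands estimators. arXiv:2409.15677.

McRobie, A. (2013). Elemental unbiased estimators for the Generalized Pareto tail. arXiv:1304.3918.

Oorschot, J., Segers, J. and Zhou, C. (2023). Tail inference using extreme U-statistics. *Electronic Journal of Statistics* 17, 1113–1159.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Annals of Statistics* 3, 119–131.

Segers, J. (2005). Generalized Pickands estimators for the extreme value index. *Journal of Statistical Planning and Inference* 128, 381–396.

Smith, R. L. (1987). Estimating tails of probability distributions. *Annals of Statistics* 15, 1174–1207.

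Yun, S. (2002). On a generalized Pickands estimator of the extreme value index. *Journal of Statistical Planning and Inference* 102, 389–409.
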